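# Which AUC Losses Admit Variance Reduction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the square loss, variance reduction minimizes the pairwise surrogate of the area under the ROC curve (AUC) at a linear rate while storing only a few vectors. We determine which other convex surrogates allow this, among all algorithms that read the data through passes and random draws. A smooth loss $\ell$ allows it if and only if the kernel $\ell'(s-t)$ has polylogarithmic approximate rank. A piecewise analytic loss allows it if and only if it has no kink. For analytic losses, such as the logistic loss, we give an algorithm that reads $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ examples and stores $O(d+\log\frac1\epsilon)$ numbers. For the squared hinge loss, the optimal error with a buffer of size $B$, $R$ draws and polylogarithmically many passes is $\tilde\Theta(1/(RB^4))$. Without a large buffer, no such algorithm beats stochastic gradient descent by more than logarithmic factors.

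## 1 Introduction

When one class is rare, a classifier is usually judged by its AUC, the fraction of positive–negative pairs that it orders correctly. Training replaces the indicator of a misordered pair by a convex loss, commonly the square, logistic, exponential, hinge or squared hinge loss (Yang and Ying, 2022). The objective then couples every positive example with every negative one.

Early online methods handled this coupling with a buffer of past examples (Zhao et al., 2011; Kar et al., 2013). One stored example suffices to obtain the sublinear rates of stochastic gradient descent (SGD) (Yang et al., 2021). For the square loss, Ying et al. (2016) and Natole et al. (2018) removed the pairs through a saddle point formulation. Dan and Sahoo (2019) combined that formulation with SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014). Their algorithm, VRSPAM, reads $O((n+\kappa^2)\log\frac1\epsilon)$ examples, where $\kappa$ is the condition number. It keeps the main advantage of SVRG, which is that nothing is stored per example.

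That argument depends on expanding a square. For other losses, SVRG needs a snapshot gradient that sums over all pairs. For hinge-type losses this gradient can be computed by sorting, but then the scores must be stored (Joachims, 2006; Chapelle and Keerthi, 2010). Series expansions give fast approximations for smooth surrogates (Calders and Jaroszewicz, 2007; Raykar et al., 2008). These works leave open when linear convergence and small memory can be had together.

The closest lower bounds are those of Gopalan et al. (2025). They study two parties who each hold a distribution and estimate the mean of a kernel. They give a debiased all-pairs estimator, a spectral lower bound, and tight exponents for the kernels $\mathbb 1[s\ge t]$ and $|s-t|$. Our bounds have the same exponents when there are no draws. Their model does not cover SVRG-type methods, which may sample both classes more than $n$ times and may read shuffled data.

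In this paper we characterize the losses that admit variance reduction (Theorem 4). We give an accelerated algorithm for them (Theorem 1), and we find the optimal error and memory for smooth losses with kinks (Corollary 1 and Theorem 2). SVRG minimizes the *pointwise* squared hinge loss at a linear rate in the same model, so the obstruction we prove comes from the pairwise structure itself.

## 2 AUC formulation

The data consist of $n_+$ positive and $n_-$ negative examples in $\mathbb R^d$, with $n=n_++n_-$. Let $x$ and $x'$ be independent uniformly chosen positive and negative examples. We minimize

$$F(w)=f(w)+\Omega(w),\qquad f(w)=\mathbb E\,\ell(w^T(x-x')).$$

The minimizer is $w^*$, and the *error* of $w$ is $\mathcal E(w)=F(w)-F(w^*)$. We assume:

- $\ell:\mathbb R\to\mathbb R$ is convex, and $\ell'(0)$ exists and is negative.
- $\Omega$ is closed, $\beta$-strongly convex, and infinite outside the ball $\|w\|\le D$.
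- Every example has norm at most $M$.

The scores $s=w^Tx$ and $t=w^Tx'$ lie in $[-A,A]$, where $A=MD$. In a *ridge instance*, $\Omega(w)=\frac\beta2\|w\|^2$ on the ball. Constants $c,C>0$ may change from line to line. They depend only on $\ell$, $M$, $D$ and the range allowed for $\beta$. Tildes hide polylogarithmic factors.

**Losses.** Write $k=\ell'$. The loss is *smooth* if $k$ is Lipschitz on bounded intervals. In that case fix $L\ge\max\{\beta,\,4M^2\operatorname{Lip}(k|_{[-2A,2A]})\}$ and put $\kappa=L/\beta$. The *approximate rank* $\operatorname{rk}_A(\gamma)$ is the least $q$ for which there are bounded functions $\phi_j,\psi_j$ with

$$\Big|k(s-t)-\sum_{j=1}^q\phi_j(s)\psi_j(t)\Big|\le\gamma\qquad\text{for all }s,t\in[-A,A].$$

Piecewise constant approximation gives $\operatorname{rk}_A(\gamma)\le C/\gamma$ for $\gamma\le1$.

The loss is *piecewise analytic* if finitely many points divide $\mathbb R$ into intervals, on each of which $\ell$ agrees with a function analytic near the closed interval. A *kink of order $r$* is a point at which $\ell^{(r)}$ is the first derivative that jumps. The hinge loss has a kink of order 1, and the squared hinge loss has one of order 2. The square, logistic and exponential losses have none.

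**Access to the data.** An *$(S,P,R)$-algorithm* has a state of $S$ bits, including all counters. It adaptively performs a sequence of operations of two kinds:

- At most $R$ *draws*. A draw returns a uniformly random example from a chosen class, without its index.
- At most $P$ *passes*. A pass presents all the labelled examples, one after another.

We take $S,P\ge1$. After each example, the state is updated by an arbitrary randomized map. The output is a function of the final state. The algorithm knows $\ell$, $\Omega$ and $n_\pm$.

Passes are either in a fixed worst-case order or *shuffled*, meaning that the order is uniformly random and is chosen once or anew for each pass. SGD, SVRG, VRSPAM and buffer methods all fit this model.

**Definition.** The loss $\ell$ *admits variance reduction* if for all $M,D,\beta_0>0$ there is a $C$ with the following property. For all $n_\pm$, $d$ and $\epsilon<\frac12$, ridge instances with $\beta\in[\beta_0,1/\beta_0]$ can be solved to expected error $\epsilon$ by a $(d\Lambda^C,\Lambda^C,n\Lambda^C)$-algorithm, where $\Lambda=\log_2(nd/\epsilon)$.

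This is the guarantee of VRSPAM with polylogarithmic slack in every resource.

## 3 Method

The outer scheme is the accelerated form of SVRG due to Zhou et al. (2018), which builds on Allen-Zhu (2017). We run it on random pairs and allow the snapshot gradient to be inexact. Set

$$\tau=\tfrac12\min\{1,\sqrt{n/\kappa}\},\quad \eta=\frac1{4L\tau},\quad m=\lceil16\kappa\tau^2\rceil,\quad \omega=1+\frac{\eta\beta}2,\quad \Sigma=\sum_{i=0}^{m-1}\omega^i .$$

> **Algorithm 1.** Accelerated proximal SVRG for a pairwise loss
>
> Initialize $z_0=\tilde w_0\in\operatorname{dom}\Omega$. For $j=1,2,\dots$:
>
> 1. Set $\tilde w=\tilde w_{j-1}$ and compute an estimate $\tilde\mu$ of $\nabla f(\tilde w)$.
> 2. For $i=0,\dots,m-1$:
>    - Draw $x,x'$. Set $u=x-x'$ and $y_i=\tau z_i+(1-\tau)\tilde w$.
>    - Set $v_i=\big(k(y_i^Tu)-k(\tilde w^Tu)\big)u+\tilde\mu$.
>    - Set $z_{i+1}=\operatorname{prox}_{\eta\Omega}(z_i-\eta v_i)$.
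> 3. Set $\tilde w_j=(1-\tau)\tilde w+\frac\tau\Sigma\sum_{i=0}^{m-1}\omega^iz_{i+1}$, and then $z_0=z_m$.

It remains to carry out step 1 in small memory. We have

$$\nabla f(\tilde w)=\mathbb E[k(s-t)x]-\mathbb E[k(s-t)x'].$$

We describe the first term. The second is handled during the same passes, with the classes exchanged.

An *interpolation rule* consists of nodes $t_1,\dots,t_q$ and functions $\lambda_1,\dots,\lambda_q$. It defines

$$\bar k(s,t)=\sum_jk(s-t_j)\lambda_j(t),\qquad \rho(s,t)=k(s-t)-\bar k(s,t).$$

**Estimator I.** One pass accumulates the $q$ numbers $\bar\lambda_j=\mathbb E\lambda_j(t)$. A second pass accumulates $\mathbb E[x\sum_jk(s-t_j)\bar\lambda_j]=\mathbb E[\bar k(s,t)x]$. This stores $O(d+q)$ numbers.

**Estimator II.** Suppose the smallest order of a kink is $r\ge2$. Given integers $B,G\ge1$, cut $[-A,A]$ at the following points:

- $B+1$ equally spaced points, including the endpoints;
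- the scores of $B$ drawn negatives;
- the points $s-\xi$ that fall in the interval, for the scores $s$ of $B$ drawn positives and all kinks $\xi$.

The resulting open intervals are called *cells*. On each closed cell, use Lagrange interpolation at $r$ equally spaced nodes including the endpoints. Apply Estimator I with this rule. Then add the average of $G$ independent copies of

$$Z=\frac1{B^2}\sum_{i,j=1}^B\rho(s_i,t'_j)\,x_i ,$$

where $t'_j$ are the scores of $B$ fresh negatives and $s_i$ are the scores of $B$ fresh positives $x_i$. Only the $t_j'$ need to be stored while $Z$ is accumulated. In total this takes two passes, $O(BG)$ draws and $O(d+B)$ stored numbers.

## 4 Convergence Analysis

We first show that low rank gives an accurate interpolation rule.

**Lemma 1.** *(a) If $q=\operatorname{rk}_A(\gamma)$, there is a rule with $q$ nodes, $|\lambda_j|\le2$ and $|\rho|\le(1+2q)\gamma$.*

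*(b) If $\ell$ is analytic, interpolation at $O(\log\frac1\gamma)$ Chebyshev nodes gives $|\rho|\le\gamma$.*

*Proof.* (a) By minimality, the $\psi_i$ are linearly independent. Choose nodes for which $|\det(\psi_i(t_j))|$ is at least half of its supremum. Cramer's rule gives $\psi_i(t)=\sum_j\psi_i(t_j)\lambda_j(t)$ with $|\lambda_j|\le2$. The rule therefore reproduces $\sum_i\phi_i(s)\psi_i(t)$ exactly, and its error on $k$ is at most $\gamma+2q\gamma$.

(b) The function $k$ is holomorphic and bounded on a complex neighbourhood of $[-2A,2A]$. Hence the functions $k(s-\cdot)$ are uniformly bounded on one Bernstein ellipse around $[-A,A]$. For such functions the Chebyshev interpolation error decays geometrically in the number of nodes (Trefethen, 2013, Theorem 8.2). ∎

**Theorem 1.** *Let $\ell$ be smooth. Suppose that in each epoch, conditionally on the past, $\mathbb E\|\tilde\mu-\nabla f(\tilde w)\|^2\le\gamma^2$. Then*

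$$\mathbb E\,\mathcal E(\tilde w_j)\le\tfrac32(1-\tau)^j\,\mathcal E(\tilde w_0)+\gamma^2/\beta .$$

Before proving this, we bound the variance of the snapshot estimate and of the inner step.

### 4.1 Bounding the variance

**Lemma 2.** *Estimator II is unbiased, with mean squared error at most $C/(GB^{2r+1})$.*

*Proof.* Given the cells, $\mathbb EZ=\mathbb E[\rho(s,t)x]$, so the estimator is unbiased.

Every cell has length at most $2A/B$. On a cell containing none of the points $s-\xi$, the function $k(s-\cdot)$ has a bounded $r$-th derivative. It is therefore within $CB^{-r}$ of a polynomial of degree $r-1$. On any cell it is within $CB^{1-r}$ of such a polynomial, because $k^{(r-2)}$ is Lipschitz. Interpolation at $r$ equally spaced nodes enlarges these errors by a constant factor and is exact at the cut points. Thus

$$|\rho(s,t)|\le CB^{-r}+CB^{1-r}\sum_\xi\mathbb 1[\,s-\xi\text{ and }t\text{ lie in the same cell}\,].\tag{1}$$

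Let $\nu$ be the law of $t$ or of $s-\xi$. The cells avoid $B$ independent samples from $\nu$. Fix $u$, and let $I$ be the cell containing $u$, or the empty set if there is none. If $\nu(I\cap[u,\infty))>p$, then all $B$ samples miss the shortest interval $[u,v]$ of mass at least $p$. This has probability at most $e^{-Bp}$. The same holds to the left of $u$, so $\mathbb E\,\nu(I)^2\le8/B^2$.

Averaging over the cells as well, (1) now gives

$$\mathbb E(\mathbb E_t|\rho|)^2\le CB^{-2r},\qquad \mathbb E(\mathbb E_s|\rho|)^2\le CB^{-2r},\qquad \mathbb E\rho^2\le CB^{1-2r}.$$

Given the cells, two summands of $Z$ are independent unless they share an index. Therefore

$$\mathbb E\operatorname{Var}(Z\mid\text{cells})\le\frac{M^2}B\Big[\mathbb E(\mathbb E_t|\rho|)^2+\mathbb E(\mathbb E_s|\rho|)^2\Big]+\frac{M^2}{B^2}\mathbb E\rho^2\le CB^{-2r-1}.$$

Averaging $G$ copies divides this by $G$. ∎

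**Lemma 3.** *Let $e=\tilde\mu-\nabla f(\tilde w)$ and $\Delta_i=v_i-e-\nabla f(y_i)$. Conditionally on everything before the $i$-th pair, $\mathbb E\Delta_i=0$ and $\mathbb E\|\Delta_i\|^2\le2L\mathcal D_i$, where*

$$\mathcal D_i=f(\tilde w)-f(y_i)-\langle\nabla f(y_i),\tilde w-y_i\rangle .$$

*Proof.* The vector $\Delta_i$ is $(k(y_i^Tu)-k(\tilde w^Tu))u$ minus its mean. For $a,b\in[-2A,2A]$, integrating the derivative of $(k(\cdot)-k(b))^2$ from $b$ to $a$ gives

$$(k(a)-k(b))^2\le2\operatorname{Lip}(k)\,[\ell(a)-\ell(b)-k(b)(a-b)].$$

Take $a=\tilde w^Tu$ and $b=y_i^Tu$, use $\|u\|\le2M$, and average over the pair. ∎

### 4.2 Proof of Theorem 1

Put $d_i=\|z_i-w^*\|^2$, $\delta_i=z_{i+1}-z_i$ and $y_i^+=\tau z_{i+1}+(1-\tau)\tilde w$. Smoothness of $f$ and convexity of $f$ and $\Omega$ give

$$\mathcal E(y_i^+)\le(1-\tau)(\mathcal E(\tilde w)-\mathcal D_i)+\tau\big[\langle\nabla f(y_i),z_{i+1}-w^*\rangle+\Omega(z_{i+1})-\Omega(w^*)\big]+\tfrac{L\tau^2}2\|\delta_i\|^2 .$$

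Substitute $\nabla f(y_i)=v_i-e-\Delta_i$. Optimality of the proximal step, Young's inequality and Lemma 3 give, respectively,

$$\langle v_i,z_{i+1}-w^*\rangle+\Omega(z_{i+1})-\Omega(w^*)\le\frac{d_i-(1+\eta\beta)d_{i+1}-\|\delta_i\|^2}{2\eta},$$

$$-\langle e,z_{i+1}-w^*\rangle\le\frac{\|e\|^2}\beta+\frac\beta4d_{i+1},$$

$$-\mathbb E\langle\Delta_i,z_{i+1}-w^*\rangle=-\mathbb E\langle\Delta_i,\delta_i\rangle\le2\eta L\,\mathbb E\mathcal D_i+\frac{\mathbb E\|\delta_i\|^2}{4\eta}.$$

The total coefficient of $\mathcal D_i\ge0$ is $\tau-\frac12\le0$, and that of $\|\delta_i\|^2$ is $-L\tau^2/2$. Hence

$$\mathbb E\,\mathcal E(y_i^+)\le(1-\tau)\mathbb E\,\mathcal E(\tilde w)+\frac\tau{2\eta}\mathbb E[d_i-\omega d_{i+1}]+\frac{\tau\gamma^2}\beta .$$

Average these inequalities with weights $\omega^i/\Sigma$ and use convexity. With $\chi=\tau\omega^m/(2\eta\Sigma)$ we obtain

$$\mathbb E[\mathcal E(\tilde w_j)+\chi d_m]\le(1-\tau)\mathbb E\,\mathcal E(\tilde w_{j-1})+\omega^{-m}\chi\,\mathbb Ed_0+\tau\gamma^2/\beta .$$

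Since $\omega^m\ge1+m\eta\beta/2\ge1+2\tau\ge(1-\tau)^{-1}$, the quantity on the left contracts by $1-\tau$ in each epoch, up to the additive term.

Finally, $\omega^m=1+(\omega-1)\Sigma$ and $\Sigma\ge m$ give $\chi\le2L\tau^2/m+\tau\beta/4\le\beta/4$. By strong convexity, the initial value is at most $\frac32\mathcal E(\tilde w_0)$. Iterating proves the theorem. ∎

### 4.3 Complexity analysis

**Corollary 1.** *The following hold for any order of the passes.*

*(a) If $\ell$ is analytic, expected error $\epsilon$ is reached after reading $O\big((n+\sqrt{n\kappa})\log(2+\mathcal E(\tilde w_0)/\epsilon)\big)$ examples, with $O(d+\log\frac1\epsilon)$ stored numbers.*

*(b) Suppose the smallest order of a kink is $r\ge2$ and $R\ge CB\log R$. Then ridge instances are solved to expected error*

$$O\Big(\frac{\log R}{R\,B^{2r}}\Big)$$

*with $R$ draws, $O(\log R)$ passes and $O(d+B)$ stored numbers.*

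*(c) For any smooth loss, the number of examples in (a) suffices with $O(d+\min\{n_+,n_-\})$ stored numbers.*

*Proof.* (a) Use Estimator I and Lemma 1(b) to make $\gamma^2\le\beta\epsilon/2$. An epoch reads $2n+2m=O(n)$ examples, and $1/\tau=O(1+\sqrt{\kappa/n})$.

(b) Here $\kappa$, $m$ and $1/\tau$ are bounded by constants. After $J=O(\log R)$ epochs, the first term in Theorem 1 is below $R^{-2r-1}$. Apply Lemma 2 with $G=\Theta(R/(BJ))$.

(c) Say $n_+\le n_-$. One pass stores the positive scores $s_i$. A second computes $\mathbb E[k(s-t)x']$ and every $\mathbb E_tk(s_i-t)$. A third computes $\mathbb E[k(s-t)x]$. Thus $\gamma=0$. ∎

In (a), each example costs $O(d+\log\frac1\epsilon)$ operations, using the barycentric formula, and at most one proximal step. For the square loss two nodes are exact, and the $\kappa^2$ of VRSPAM becomes $\sqrt{n\kappa}$.

For ridge instances, $O(\log(ndR/\epsilon))$ bits per number suffice, where $\epsilon$ is the target error. Round the iterates toward zero, and round the stored examples, accumulators and scores, all on a grid of width $\zeta$. Lemma 2 applies to rounded scores, since its proof uses no relation between $x$ and $s$. The iterates are bounded, $k$ is Lipschitz and the proximal map is nonexpansive. So each rounding changes $d_i$, $\mathcal E(\tilde w)$ or $\tilde\mu$ by at most $\zeta$ times a polynomial in $ndR/\epsilon$, and an inverse polynomial $\zeta$ is enough.

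## 5 Lower Bounds

We reduce from two-party communication with public randomness, using three lemmas.

**Lemma 4** (Chakrabarti and Regev, 2012, Theorem 2.6). *Alice holds $a\in\{\pm1\}^N$ and Bob holds $b\in\{\pm1\}^N$, with $|\langle a,b\rangle|\ge\sqrt N$. Finding the sign of $\langle a,b\rangle$ with probability $2/3$ requires $\Omega(N)$ bits of communication.*

The next lemma is a simple form of the rejection sampling of Harsha et al. (2010).

**Lemma 5.** *One player knows a distribution $\mathsf P$ on a finite set. Both know $\mathsf Q$ and $\lambda$ with $\sum_y\mathsf P(y)^2/\mathsf Q(y)\le e^\lambda$. With $2\lambda+O(1)$ bits they can agree on a sample whose law is within total variation distance $0.08$ of $\mathsf P$.*

*Proof.* Let $W=\mathsf P/\mathsf Q$ and $T=20e^\lambda$. Markov's inequality gives $\mathsf P(W>T)\le0.05$. Take $\lceil4T\rceil$ public samples from $\mathsf Q$. The informed player accepts each with probability $W\mathbb 1[W\le T]/T$ and sends the first accepted index. None is accepted with probability at most $e^{-3.8}<0.03$. An accepted sample has law $\mathsf P(\cdot\mid W\le T)$. ∎

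The last lemma uses the maximal volume argument of Goreinov and Tyrtyshnikov (2001).

**Lemma 6.** *Let $\ell$ be smooth and $q=\operatorname{rk}_A(\gamma)\ge1$. There are $s_i,t_j\in[-A,A]$ such that the $q\times q$ matrix $K=(k(s_i-t_j))$ has an inverse with entries at most $1/\gamma$ in absolute value.*

*Proof.* Let $D_p$ be the largest absolute determinant of a $p\times p$ matrix of this form, with $D_0=1$. Suppose $D_p>0$, and border a maximizing matrix by a row for $s$ and a column for $t$. The Schur complement formula expresses $k(s-t)$ as a kernel of rank $p$ plus an error of at most $D_{p+1}/D_p$. For $p<q$ this forces $D_{p+1}>\gamma D_p$. By induction, $D_q>\gamma D_{q-1}>0$. Apply Cramer's rule to a maximizer of size $q$. ∎

We will generate a shuffled pass as follows. A fair coin sends each example to a *first part* or a *second part*, and each part is permuted uniformly. By unimodality, the distance between a binomial law and its unit shift equals its largest atom, so

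$$\mathrm{TV}\big(\mathrm{Bin}(U,\tfrac12),\,1+\mathrm{Bin}(U,\tfrac12)\big)\le U^{-1/2}.\tag{2}$$

**Theorem 2.** *Let $\ell$ be piecewise analytic with a kink of order $r\ge1$ at $\xi\ne0$. Consider ridge instances with $d=1$, $D=2$, and with $M,\beta,1/\beta$ bounded by suitable constants depending on $\ell$. For an $(S,P,R)$-algorithm put $N=\lceil C(SP+\log n)\rceil$.*

*(a) Let $R'=R+N$. If $n_-\ge n_+\ge CN$ and $n^2\ge CNR'$, then on some instance, read with the positives first, the expected error is at least*

$$\frac c{R'\,N^{2r}} .$$

*(b) Let $R'=R+nP^2$ and $n^2\ge CNR'$. On some instance with $n$ examples, of which $\Theta(NP^2)$ are positive, the expected error with shuffled passes is at least $c/(P^4R'N^{2r})$.*

*If $\xi=0$, the same statements hold with $r+1$ in place of $r$.*

For polylogarithmic $P$, this matches Corollary 1(b) up to logarithms whenever a kink of smallest order is nonzero. If $S$ is also polylogarithmic, part (a) gives error $\tilde\Omega(1/R)$ until $R$ is nearly $n^2$. That is the rate of SGD on random pairs.

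**Theorem 3.** *Let $\ell$ be smooth and $A'\ge1$. There is a $\beta>0$ such that the following holds for all large even $n$. Suppose an $(S,P,n^{3/2})$-algorithm has expected error at most $n^{-5}$ on all ridge instances with $d=D=2$, $M=A'+1$ and $n_\pm=n/2$. Then, even with shuffled passes,*

$$SP\ge c\operatorname{rk}_{A'}(n^{-1/25})-C\log n .$$

Together with Section 4, these bounds give the characterization.

**Theorem 4.** *Statements (a) and (b) hold for both worst-case and shuffled passes.*

*(a) A smooth loss admits variance reduction if and only if, for every $A$, $\operatorname{rk}_A(\gamma)\le(\log\frac1\gamma)^{O(1)}$ as $\gamma\to0$.*

*(b) A piecewise analytic loss admits variance reduction if and only if it has no kink.*

*(c) Suppose the smallest order of a kink is $r\ge2$ and is attained at some $\xi\ne0$. Let $n_+\le n_-$, with the other parameters bounded as in Theorem 2. Allow polylogarithmically many worst-case passes and $\tilde O(n)$ draws. Then $\tilde O(d+B_\epsilon)$ bits suffice for expected error $\epsilon$, and $\tilde\Omega(B_\epsilon)$ bits are necessary, where*

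$$B_\epsilon=\min\big\{n_+,\ \lceil(n\epsilon)^{-1/(2r)}\rceil\big\}.$$

### 5.1 Proof of Theorem 2

Alice encodes her vector in the positives and Bob encodes his in the negatives. Bob's encoding is faint enough that all $R$ draws can be supplied with little communication.

**The points.** Let $g(u)=u\ell'(u)$, so that $f'(1)=\mathbb Eg(x-x')$ when no difference $x-x'$ is a kink. Let $g_+$ and $g_-$ be the analytic continuations across $\xi$ of its right and left pieces. Since $\xi\ne0$, the function $g_+-g_-$ has a zero of order exactly $r-1$ at $\xi$. For $\xi=0$ the order is $r$, which accounts for the last sentence of the theorem.

Choose $u^\circ>0$, not a kink, with $g(u^\circ)<0$. Choose $t^\circ$ so that neither $u^\circ-t^\circ$ nor $t^\circ+\xi$ is a kink. Let $\theta>0$ be a small constant and $h=\theta/N$. For $1\le j\le N$ and $0\le i\le r$ put

$$t_{ji}=t^\circ+h(2rj+i),\qquad s_{ji}=t_{ji}+\xi+h(\tfrac12-r),\qquad \sigma_i=(-1)^i\binom ri .$$

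Define

$$K_{jj'}=\sum_{i,i'}\sigma_i\sigma_{i'}\,g(s_{ji}-t_{j'i'})=\sum_{l=-r}^r(-1)^l\binom{2r}{r+l}\,g\Big(\xi+h\big(2r(j-j')+l-r+\tfrac12\big)\Big).$$

This is a finite difference of order $2r$. If $j\ne j'$, all its arguments lie on one side of $\xi$, so $K_{jj'}=O(h^{2r})$. If $j=j'$, only the argument with $l=r$ lies to the right of $\xi$. All diagonal entries therefore equal

$$K_0=(-1)^r(g_+-g_-)(\xi+h/2)+O(h^{2r}),\qquad |K_0|\ge ch^{r-1}.$$

Consequently $a^TKb=K_0\langle a,b\rangle+O(N^2h^{2r})$, and the last term is $O(h^{r-1})$. For inputs as in Lemma 4 and large $N$, the number $a^TKb$ has the sign of $K_0\langle a,b\rangle$, and

$$|a^TKb|\ge cN^{3/2-r}.\tag{3}$$

**The data.** Let $U_\pm=\lfloor\theta n_\pm/N\rfloor$. Integers $1\le V_\pm\le U_\pm$ are chosen below, and we write $\delta_\pm=V_\pm/U_\pm$.

- Alice takes $2^rU_++V_+a_j\sigma_i$ positives at each $s_{ji}$, and fills up her class with copies of $u^\circ$.
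- Bob takes $2^rU_-+V_-b_j\sigma_i$ negatives at each $t_{ji}$, and fills up his class with copies of $0$.

The multiplicities at $s_{ji}$ and $t_{ji}$ are at least $U_+$ and $U_-$, respectively. Since $\sum_i\sigma_i=0$, the numbers of fillers do not depend on $a$ or $b$. Fillers make up a fraction $1-O(\theta)$ of each class. For small $\theta$, every difference $x-x'$ is at least $h/2$ away from all kinks. Expanding,

$$f'(1)=g_0+g_A(a)+g_B(b)+\frac{V_+V_-}{n_+n_-}\,a^TKb,$$

where $g_0$ is public and $g_A,g_B$ are linear. By (3), the last term has absolute value at least $2\Gamma$, where

$$\Gamma=c\,\delta_+\delta_-N^{-r-1/2}.$$

The players exchange $g_A(a)$ and $g_B(b)$, each to accuracy $\Gamma/2$, using $O(\log n)$ bits. They let $-\beta$ be the resulting value of $g_0+g_A+g_B$. For small $\theta$ and large $N$, $\beta$ is within a factor 2 of $|g(u^\circ)|$. Then $F'(1)=f'(1)+\beta$ has the sign of $K_0\langle a,b\rangle$, and $|F'(1)|\ge\Gamma$.

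**Minimizing reveals the sign.** For $|w-1|\le ch$ no margin meets a kink, so $F''\le C$ there. Since $\Gamma=O(N^{-3/2})$, a downhill step of length $\Gamma/C$ from $1$ stays in this interval. Hence $\mathcal E(1)\ge\Gamma^2/(2C)$. By convexity, every point on the uphill side of $1$ has at least this error.

Suppose the expected error were at most $\Gamma^2/(40C)$ on all these instances. Then comparing the output with $1$ would give the sign of $\langle a,b\rangle$ with probability $0.95$. We show that the players could run the algorithm too cheaply for this to be possible.

**Simulation for (a).** For a small constant $\alpha>0$, take

$$V_+=U_+,\qquad V_-=\big\lfloor\alpha U_-\sqrt{N/R'}\big\rfloor .$$

The hypotheses ensure $V_\pm\ge1$. Thus $\delta_-^2=\Theta(N/R')$ and $\Gamma^2=\Theta(N^{-2r}/R')$.

Let $\nu_b$ be the law of a negative draw, and let $\nu_0$ be the public law obtained by setting $b=0$. Since $|\nu_b/\nu_0-1|\le\delta_-$, we have $\sum\nu_b^2/\nu_0\le1+\delta_-^2$. Lemma 5 therefore applies to $R$ independent negative draws with $\lambda=R\delta_-^2\le\alpha^2N$. Bob supplies these draws in advance.

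Alice now runs the algorithm and makes the positive draws herself. In each pass she reads the positives and sends the state to Bob, who reads the negatives and returns it. The total communication is

$$2SP+O(\alpha N)+O(\log n).\tag{4}$$

The failure probability is at most $0.13$. Taking $\alpha$ small, and then the constant in $N$ large, contradicts Lemma 4.

**Simulation for (b).** Keep the formula for $V_-$, with the new $R'$. Take $V_+=1$ and $n_+=\lceil2NP^2/(\alpha^2\theta)\rceil$, which is at most $n/2$ by hypothesis. Then

$$V_\pm/\sqrt{U_\pm}\le\alpha/P,\qquad \Gamma^2=\Theta(P^{-4}N^{-2r}/R').$$

Consider the number of copies of one point $s_{ji}$ or $t_{ji}$ in one part of a shuffle, and let $U,V$ be the parameters of its class. This number has one of the two laws $\mathsf B_\pm=\mathrm{Bin}(2^rU\pm V\sigma_i,\frac12)$. For $\mathsf Q=(\mathsf B_++\mathsf B_-)/2$, inequality (2) gives

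$$\sum\mathsf B_\pm^2/\mathsf Q\le1+\mathrm{TV}(\mathsf B_+,\mathsf B_-)\le1+2^r\alpha/P .$$

Over all shuffles, each class has at most $(r+1)NP$ such counts, and they are independent. So Lemma 5 applies to them with $\lambda=O(\alpha N)$.

Bob uses the lemma once, to send his draws together with his first-part counts. Alice uses it once, to send her second-part counts. The fillers are split with public coins. Alice now knows the whole first part of each pass, and Bob knows the whole second part. They run the algorithm with communication (4) and failure probability at most $0.21$. This again contradicts Lemma 4. ∎

### 5.2 Proof of Theorem 3

Let $\gamma=n^{-1/25}$ and $q=\operatorname{rk}_{A'}(\gamma)\le C/\gamma$. Take $s_i,t_j$ and $K$ from Lemma 6. We may assume $P\le q$. The players hold $a,b\in\{0,1\}^q$ and will compute $\langle a,b\rangle$. Bob first announces $\|b\|_1$. The inner product then determines the Hamming distance, so Lemma 4 gives a lower bound of $\Omega(q)$ bits.

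**A public data set.** Choose $u_1\in(0,1]$ with $k(u_1)<0$, and put $\beta=-u_1k(u_1)/2$. For integers $U,J$ and a number $u\in[0,u_1]$, take:

- as positives, $U$ copies of each of $(s_i,1)$ and $(s_i,-1)$, and $2qUJ$ fillers $(u,0)$;
- as negatives, $2U$ copies of each $(t_j,0)$, and $2qUJ$ fillers $(0,0)$.

At $w_0=(1,0)$ we have $\partial_2f=0$ by symmetry. Also $\partial_1f=uk(u)+O(1/J)$, and this is continuous in $u$. For a large constant $J$, the intermediate value theorem gives a $u$ with $\partial_1f=-\beta$. Then $w_0$ minimizes the public objective.

**Private examples.** Let $Q=\lceil4q^2\max_{[-2A',2A']}|k|\rceil$. Alice rounds $Q(K^T)^{-1}a$ to the nearest integer vector $\hat a$. Then

$$|\hat a^TKb-Q\langle a,b\rangle|\le Q/8,\qquad \|\hat a\|_1+q\le H:=C\gamma^{-5}=Cn^{1/5}.\tag{5}$$

She adds $|\hat a_i|$ *private* positives at $(s_i,\operatorname{sign}\hat a_i)$. Bob adds one private negative at $(t_j,0)$ whenever $b_j=1$. Take

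$$U=\Big\lfloor\frac{n/2-H}{2q(J+1)}\Big\rfloor\ge cn^{24/25},$$

and complete both classes to size $n/2$ with fillers. In all, $O(H)$ examples have been added. Hence $\|\nabla F(w_0)\|\le CH/n$, so $\|w^*-w_0\|\le CH/n$ and $\nabla F(w^*)=0$.

**Decoding.** Write

$$(n/2)^2\,\partial_2f(w)=\sum_{x,x'}x_2\,k(w^T(x-x'))=T_A(w)+T_B(w)+T(w).$$

Here $T$ collects the pairs of two private examples, and $T_B$ collects the other pairs with a private negative. The remaining pairs form $T_A$. Positive fillers contribute zero, and Alice knows the number of negative fillers. So Alice knows $T_A$ and Bob knows $T_B$. Moreover $T(w_0)=\hat a^TKb$, and $T$ is $CH^2$-Lipschitz.

With probability $0.95$, the output $\hat w$ satisfies $\|\hat w-w^*\|\le Cn^{-5/2}$. On that event,

$$\big|\hat a^TKb+T_A(\hat w)+T_B(\hat w)+(n/2)^2\beta\hat w_2\big|\le Cn^{-1/2}+CH^3/n=o(1).$$

Alice sends the final state, and Bob returns $T_B(\hat w)$ to accuracy $1/8$. By (5), Alice now knows $Q\langle a,b\rangle$ with error less than $Q/2$. This determines $\langle a,b\rangle$.

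**Simulation.** Alice makes all the draws, using the public negatives in place of the true ones. Each probability changes by a factor $1+O(H/U)$. Since $n^{3/2}(H/U)^2=O(n^{-1/50})$, the $\chi^2$ divergence between the two sequences of draws tends to zero, and so does their total variation distance.

For each shuffle, the players split the public data with public coins. They put all added positives in the first part and all added negatives in the second. By (2), this changes the law of all the passes by at most $CPH/\sqrt U=O(n^{-6/25})$ in total variation. Alice reads the first part and Bob reads the second.

The protocol succeeds with probability $0.95-o(1)$ and uses $2SP+S+O(\log n)$ bits. This proves the bound for shuffled passes. An algorithm for worst-case order also works on data shuffled once, so that case is covered too. ∎

### 5.3 Proof of Theorem 4

(a) Suppose the rank is polylogarithmic. Apply Lemma 1(a) with $\gamma=c\epsilon$. Estimator I then has error at most $2M(1+2q)c\epsilon$, which is below $\sqrt{\beta\epsilon/2}$ for small $c$. Theorem 1 and the rounding in Section 4.3 give the required algorithm.

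Conversely, apply the definition with $d=2$ and $\epsilon=n^{-5}$. For large $n$ it uses at most $n^{3/2}$ draws. Theorem 3 gives $\operatorname{rk}_A(n^{-1/25})\le(\log n)^{O(1)}$ for every $A\ge1$. Monotonicity in $A$ and $\gamma$ completes the proof.

(b) A loss with no kink is analytic, so Corollary 1(a) applies. If there is a kink, Theorem 2(b) gives error $\tilde\Omega(1/n)$ under the resources that the definition allows for $\epsilon=n^{-2}$. This exceeds $\epsilon$ for large $n$.

(c) For sufficiency, use Corollary 1(c) if $B_\epsilon=n_+$. Otherwise use Corollary 1(b) with $B=B_\epsilon$ and $R=Cn\log(n/\epsilon)$.

For necessity, apply Theorem 2(a). If one of its hypotheses fails, then $N=\tilde\Omega(n_+)$. Otherwise $R'=\tilde O(n)$, so $N^{2r}=\tilde\Omega(1/(n\epsilon))$. In both cases $S=\tilde\Omega(N)=\tilde\Omega(B_\epsilon)$. ∎

Analyticity is not necessary outside the piecewise analytic class. Consider

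$$\ell'(u)=3u-1+\sum_{j\ge1}4^{-j}\sin(3^ju).$$

This loss is convex and smooth, and $\ell''$ is a nowhere differentiable Weierstrass function. Truncating the series shows that its rank is $O(\log\frac1\gamma)$, so it admits variance reduction.

## 6 Conclusion

Approximate rank decides whether a smooth AUC surrogate can be minimized to high accuracy in small memory. The logistic and exponential losses can be minimized this way at an accelerated linear rate. The hinge and squared hinge losses cannot. For the squared hinge loss, reaching error $\epsilon$ after reading $\tilde O(n)$ examples takes a buffer of size $\tilde\Theta(\min\{n_+,\lceil(n\epsilon)^{-1/4}\rceil\})$. At error $n^{-5}$, storing the scores of the whole minority class is essentially optimal.

Several questions remain. Our lower bounds do not cover algorithms that address examples by index. The sharp bound for shuffled passes uses imbalanced data, and the balanced case is open. For the hinge loss we have not given an algorithm matching the dependence on the buffer size. It would also be useful to find the corresponding criterion for partial AUC and other rank-based measures.
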